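\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\proof}{\noindent\emph{Proof. }}
\newcommand{\items}{\mathcal{I}}
\newcommand{\SDB}{\mathcal{D}}
\newcommand{\freq}{\mathit{freq}}
\newcommand{\cover}{\mathit{cover}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\Th}{\mathit{Th}_{\SDB}}

\title{Short Hardness Proofs for Three Problems in Itemset Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bessiere, Belaid and Lazaar determined the complexity of three itemset mining
problems by reductions from three variants of satisfiability. We give shorter
proofs, all from \textsc{Clique}. We show that the existence of a confident
rule with a prescribed item in its head is NP-complete, by letting the open
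and closed neighborhoods of a graph cancel each other. We show that the
existence of a high utility itemset is NP-complete, using the same closed
neighborhoods. We finally show that maximality and closedness under
constraints are coNP-complete on a dataset with a single transaction.
\end{abstract}

\section{Introduction}

Association rules \citep{agrawal}, high utility itemsets \citep{chan} and
closed constrained itemsets \citep{bonchi} are standard objects of data
mining. \cite{bbl} proved a hardness theorem for each of them. Their first
theorem, which has the most involved proof, says that it is NP-complete to
decide whether a confident rule has a given item in its head. The proof
encodes a 3-SAT formula by five families of transactions. It then argues, in
several stages, that the body of a confident rule must be a complete,
consistent and satisfying assignment.

Several earlier results are close to these theorems. \cite{angiulli} reduced
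\textsc{Clique} to the existence of a confident rule of size at least $k$,
with no prescribed head. \cite{angluin} reduced \textsc{Vertex Cover} to
finding a conjunction that misclassifies few labeled examples. Both
reductions use the complements of vertices and edges as data.
\cite{dawande} reduced \textsc{Clique} to the maximum edge weight biclique
problem, using the closed neighborhood matrix of the graph with weight 1 on
the diagonal and 0 elsewhere. \cite{peeters} proved that the unweighted
problem is NP-complete too. That problem is the search for a largest tile in
a dataset \citep{geerts}, which is high utility mining with unit weights, so
the second theorem of \cite{bbl} can also be deduced from it.

In this paper we reprove the three theorems in full, assuming only that
\textsc{Clique} is NP-complete. Our main contribution is the proof for
confident rules. Each vertex gives two transactions: its closed neighborhood
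together with the prescribed item, and its open neighborhood without that
item. After cancellation, what remains is the size of a clique. A single
identity then gives both directions of the reduction, with no gadget for
variables, clauses or edges. The proof for high utility itemsets is the
construction of \cite{dawande}, rescaled to have positive weights, and we
claim no new idea for it. The proof for maximal and closed itemsets is a
pared-down form of the one in \cite{bbl}. From that paper we also keep the
confidence threshold $1/2$, the padding by copies of one transaction, and the
use of large cardinalities to dominate a sum.

Section~\ref{sec:prelim} fixes notation and records one observation on
cliques. Sections~\ref{sec:conf}, \ref{sec:util} and \ref{sec:max} treat
confident rules, high utility itemsets, and maximal or closed itemsets.
Section~\ref{sec:concl} concludes.

\section{Preliminary Definitions and Notations}\label{sec:prelim}

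We fix a finite set $\items$ of \emph{items} and call its non-empty subsets
\emph{itemsets}. A \emph{dataset} $\SDB$ is a list of itemsets, its
\emph{transactions}, with repetitions allowed. We write $\cover(P)$ for the
list of transactions that contain $P$, and $\freq(P)$ for their number.

An instance of \textsc{Clique} is a simple graph $G=(V,E)$ on $n$ vertices
and an integer $k$ with $2\le k\le n$. The question is whether $G$ has a
clique of at least $k$ vertices. This problem is NP-complete \citep{karp}.
Let $N(v)$ be the set of neighbors of a vertex $v$, and let
$N[v]=N(v)\cup\{v\}$. For $X\subseteq V$, put
\[
K(X)=\{v\in X : X\subseteq N[v]\}.
\]
These are the vertices of $X$ adjacent to all other vertices of $X$.

\begin{lemma}\label{lem}
$G$ has a clique of at least $k$ vertices if and only if $|K(X)|\ge k$ for
some non-empty $X\subseteq V$.
\end{lemma}

\proof
Any two vertices of $K(X)$ are adjacent, so $K(X)$ is a clique. Conversely,
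if $X$ is a clique then $K(X)=X$.
\qed

\begin{example}\label{ex}
Let $G$ be the triangle $ABC$ with one more edge $CD$. Then $K(ABC)=ABC$,
$K(AC)=AC$ and $K(ACD)=C$.
\end{example}

\section{On Mining Confident Rules}\label{sec:conf}

\subsection{Background on association rules}

A \emph{rule} $X\to Y$ consists of two disjoint itemsets, the \emph{body} $X$
and the \emph{head} $Y$. When $\freq(X)>0$, its \emph{confidence} is
$\conf(X\to Y)=\freq(X\cup Y)/\freq(X)$. The rule is \emph{confident} for a
rational threshold $c$ if $\conf(X\to Y)\ge c$.

\subsection{The result}

\begin{theorem}[\citealp{bbl}]\label{th:conf}
Given a dataset, an item $z$ and a threshold $c$, it is NP-complete to decide
whether some confident rule has $z$ in its head. This holds even for $c=1/2$.
\end{theorem}

\proof
\emph{Membership.} The rule is a certificate, since one scan of the dataset
gives its confidence.

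\noindent\emph{Completeness.} Given an instance $(G,k)$ of \textsc{Clique},
take $\items=V\cup\{z\}$ with $z\notin V$, and $c=1/2$. The transactions are:
\begin{enumerate}\itemsep0ex
\item $N[v]\cup\{z\}$, for each $v\in V$;
\item $N(v)$, for each $v\in V$ (left out if empty, as it then contains no
itemset);
\item $V$, repeated $k$ times.
\end{enumerate}
There are at most $3n$ of them, so the construction is polynomial.

Shrinking a head to $\{z\}$ cannot lower the confidence. It is therefore
enough to consider the rules $X\to\{z\}$ with $\emptyset\ne X\subseteq V$.
Suppose that $p$ transactions of $\cover(X)$ contain $z$ and $q$ do not. Then
$q\ge k>0$ and the confidence is $p/(p+q)$, so the rule is confident exactly
when $p\ge q$.

Consider the two transactions of a vertex $v$. If $X\subseteq N(v)$, both
contain $X$, and they cancel in $p-q$. If $X\not\subseteq N[v]$, neither
contains $X$. The remaining case is $v\in X\subseteq N[v]$, that is,
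$v\in K(X)$, and then only the transaction with $z$ contains $X$. Counting
also the $k$ copies of $V$, we get
\[
p-q=|K(X)|-k .
\]
By Lemma~\ref{lem}, there is a confident rule with $z$ in its head if and
only if $G$ has a clique of at least $k$ vertices.
\qed

\begin{example}
The graph of Example~\ref{ex} with $k=3$ gives three copies of $ABCD$ and the
following transactions.
\begin{center}
\begin{tabular}{c|cccc}
\hline
$v$ & $A$ & $B$ & $C$ & $D$\\ \hline
$N[v]\cup\{z\}$ & $ABCz$ & $ABCz$ & $ABCDz$ & $CDz$\\
$N(v)$ & $BC$ & $AC$ & $ABD$ & $C$\\ \hline
\end{tabular}
\end{center}
The rule $ABC\to z$ has confidence $3/6$, whereas $AC\to z$ has confidence
$3/7$.
\end{example}

The same proof covers two variants. If the confidence must strictly exceed
the threshold, use $k-1$ copies of $V$; then $p>q$ exactly when
$|K(X)|\ge k$. For any fixed threshold $c=a/(a+b)$, with $a$ and $b$ positive
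integers, repeat $a$ times each transaction containing $z$ and $b$ times each
of the others. The confidence becomes $ap/(ap+bq)$, and $ap/(ap+bq)-c$ has
the sign of $p-q$.

An algorithm that finds a rule whenever one exists also decides existence,
which gives the following.

\begin{corollary}
It is NP-hard to find a confident rule with a prescribed item in its head.
\end{corollary}

\section{On Mining High Utility Itemsets}\label{sec:util}

\subsection{Background on utilities}

Each item $i$ now has a \emph{utility} $u(i)$, and it has a
\emph{cardinality} $w_t(i)$ in each transaction $t$ that contains it. All
these numbers are positive integers. The utility of an itemset $P$ is
\[
u(P)=\sum_{t\in\cover(P)}\ \sum_{i\in P}w_t(i)\,u(i).
\]
For a threshold $\theta$, the itemset has \emph{high utility} if
$u(P)\ge\theta$.

\subsection{The result}

\begin{theorem}[\citealp{bbl}]\label{th:util}
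Given a dataset with cardinalities and utilities, and a threshold $\theta$,
it is NP-complete to decide whether some itemset has high utility. This holds
even if every item has utility 1 and all numbers are written in unary.
\end{theorem}

\proof
\emph{Membership.} The itemset is a certificate, since its utility is a sum
of polynomially many products of input numbers.

\noindent\emph{Completeness.} Given $(G,k)$, take $\items=V$, give every item
utility 1, and set $\theta=kn^2$. For each vertex $v$ there is one
transaction, $N[v]$, in which $v$ has cardinality $n^2$ and the other items
have cardinality 1.

The cardinality $n^2$ in the transaction of $v$ contributes to $u(P)$ exactly
when $v\in P\subseteq N[v]$. The whole dataset has at most $n(n-1)$ other
cardinalities, all equal to 1. Hence
\[
u(P)=n^2\,|K(P)|+r,\qquad\text{with } 0\le r<n^2 .
\]
So $u(P)\ge\theta$ if and only if $|K(P)|\ge k$, and Lemma~\ref{lem} finishes
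the proof.
\qed

\medskip
Utilities are integers, so the version with a strict inequality follows by
taking $\theta=kn^2-1$. As before, hardness passes to the search problem.

\begin{corollary}
It is NP-hard to find an itemset of high utility.
\end{corollary}

\section{On Mining Maximal or Closed Itemsets}\label{sec:max}

\subsection{Background on constraints}

A \emph{constraint} is a condition on itemsets. As in \cite{bbl}, constraints
are part of the input and can be checked in polynomial time. One example is
the frequency constraint $c_{\freq}$, which requires $\freq(P)\ge s$ for a
given $s$. The \emph{theory} $\Th(C)$ of a set $C$ of constraints consists of
the itemsets that satisfy them all. A member $P$ of the theory is
\emph{maximal} if no member strictly contains it. It is \emph{closed} if no
member of the same frequency strictly contains it.

\subsection{The result}

\begin{theorem}[\citealp{bbl}]\label{th:max}
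Given a dataset $\SDB$, a set $C$ of constraints and an itemset $P$, it is
coNP-complete to decide whether $P$ is maximal for $\Th(C)$, and likewise
whether $P$ is closed. This holds even if $c_{\freq}\in C$ and $\SDB$ has a
single transaction.
\end{theorem}

\proof
\emph{Membership.} A negative answer is certified by a constraint that $P$
violates, or by a strict superset of $P$ in the theory (of the same
frequency, for closedness).

\noindent\emph{Completeness.} Given $(G,k)$, take $\items=V\cup\{z\}$ with
$z\notin V$, and let $\items$ itself be the only transaction. Every itemset
has frequency 1, so maximal and closed mean the same. The constraints on an
itemset $Q$ are:
\begin{enumerate}\itemsep0ex
\item $c_{\freq}$ with $s=1$, which always holds;
\item $\{v,w\}\not\subseteq Q$, for each pair of distinct non-adjacent
vertices $v,w$;
\item $Q=\{z\}$ or $|Q\cap V|\ge k$.
\end{enumerate}
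The theory consists of $\{z\}$ and of the itemsets $Q$ such that $Q\cap V$ is
a clique of at least $k$ vertices. If $G$ has such a clique $S$, then
$S\cup\{z\}$ is in the theory and $P=\{z\}$ is not maximal. Otherwise $\{z\}$
is the only member of the theory, so it is maximal. This reduces the
complement of \textsc{Clique} to both problems.
\qed

\medskip
In this instance a maximal itemset always exists. Whichever one an algorithm
returns, it equals $\{z\}$ if and only if $G$ has no clique of $k$ vertices.
One call to the algorithm thus decides the complement of \textsc{Clique}.

\begin{corollary}
It is coNP-hard to find a maximal itemset, or a closed itemset, for $\Th(C)$,
even if $c_{\freq}\in C$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have derived the three theorems of \cite{bbl} and their corollaries
directly from \textsc{Clique}. For confidence and for utility, the reason for
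hardness is the same: each measure can count the vertices of a set that are
adjacent to all the others. Confidence does so by cancellation, and utility
by weighting. For maximality and closedness, the constraints alone carry the
hardness, and one transaction is enough.

\end{document}
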